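# Stochastic dominance in reinforcement learning choice survives two periods of memory, but not three

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Perepelitsa's RL(k) model, a subject scores each alternative by a prior plus the average payoff it gave in the last $k$ trials, and preferences are read from long-run choice frequencies. For $k=1$ these preferences are known to respect first order stochastic dominance. We find all memory spans with this property. For pairs of simple lotteries, dominance is respected when $k\le2$, for every positive non-decreasing scale function, provided the priors do not favor the dominated lottery. For every $k\ge3$ it fails for some pair, with the logit scale and priors equal to expected payoffs. If a third alternative with a larger prior is offered, it can fail at $k=2$.

With long memory the failure can be almost total. Take the logit scale and priors equal to expected payoffs. For any $h,r>0$ and all large $k$ there is a two-outcome lottery $Y$, depending on $k$, such that $Y+h$ is chosen over $Y$ with probability at most $k^{-r}$.

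## 1. Introduction

Theories of choice under risk have given up many axioms of expected utility, but they rarely give up the principle that more money is better. For lotteries this principle is first order stochastic dominance. The probability weights of Kahneman and Tversky (1979) can conflict with it, and this was one reason for the rank dependent theories of Quiggin (1982) and Tversky and Kahneman (1992).

When preferences are produced by learning, dominance has to be proved. Börgers, Morales and Sarin (2004) and Oyarzun and Sarin (2013) studied learning rules that move, in expectation, toward better or safer actions. March (1996) and Denrell (2007) showed that avoiding an alternative after bad outcomes can create risk aversion, and Haupt and Narayanan (2022) proved a result of this kind for the $\varepsilon$-greedy algorithm. Long-run choice under imperfect recall was analyzed, in other models, by Xu and Yun (2020) and by Fudenberg, Lanzani and Strack (2026).

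The closest work is that of Perepelitsa (2019a, 2019b), who introduced the model RL(k) of a subject remembering $k$ trials. He showed that RL(1) preferences are intransitive, violate independence and depend on frames, and yet respect dominance. He also argued informally that expected utility is recovered as $k\to\infty$. Both ends of the family thus appear to respect dominance, and it is natural to ask about the spans in between. To our knowledge this question has not been considered.

Section 2 describes the model and a comparison formula. In section 3 we show that binary choice respects dominance for $k\le2$ and for no larger $k$, while on arbitrary menus only $k=1$ does. The binary violations constructed there are very small. Section 4 shows that for large $k$ they can be nearly total. Technical proofs are in the appendix.

## 2. The k-period model and a comparison formula

### 2.1. Responses and choice probabilities

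Alternatives are simple lotteries, that is, lotteries with finitely many outcomes. At each trial the subject selects one and receives an independent draw from it. The response to alternative $i$ is
$$U_i=U_i^0+\bar r_i .$$
Here $U_i^0$ is the prior, and $\bar r_i$ is the average payoff received from $i$ in the last $k$ trials, or $0$ if $i$ was not selected in them. Alternative $i$ is selected next with probability $\Phi(U_i)/\sum_j\Phi(U_j)$, where the scale $\Phi$ is positive and non-decreasing. A non-decreasing utility of payoffs preserves dominance and can be absorbed into the lotteries.

The last $k$ choices and payoffs form an irreducible finite Markov chain. We write $\bar P(i)$ for the stationary probability of selecting $i$. Payoffs are remembered as they were drawn, as in section 2 of Perepelitsa (2019b). The appendix of that paper averages over them afresh at each trial. For $k\ge2$ that gives a different chain, which we do not consider.

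The *standard specification* is the one used there for binary preferences: $\Phi(u)=e^{u/\beta}$, and each prior equals the expected payoff. By rescaling payoffs we take $\beta=1$ in the proofs. We say that $X$ *dominates* $Y$ if $\mathbb P(X>s)\ge\mathbb P(Y>s)$ for all $s$.

### 2.2. The advantage of a choice

Write two lotteries as functions $X(u),Y(u)$ of a *label* $u$ with law $\nu$. A trial is a pair $(\sigma,u)$. The sign $\sigma$ is $+1$ if $X$ is selected and $-1$ if $Y$ is, and the label is drawn afterwards, independently. A *window* $w$ lists the last $k$ trials, oldest first. The window $-w$ has all signs reversed.

A *rule* is a measurable function $p(w)\in[0,1]$ giving the probability that the next sign is $+$. It is *symmetric* if $p(-w)=1-p(w)$. It is *mixing* if, for some $n$ and $\theta<1$, the $n$-step laws from any two windows are within total variation distance $\theta$. Rules bounded away from $0$ and $1$ are mixing.

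For a symmetric mixing rule, let $\sigma_1,\sigma_2,\dots$ be the future signs and put
$$V(w)=\sum_{t\ge1}\mathbb E_w[\sigma_t],\qquad Q_\pm(w)=\pm1+\int V(w^{\pm,u})\,d\nu(u),\qquad \Delta=Q_+-Q_-,$$
where $w^{\pm,u}$ is the window after the trial $(\pm,u)$. The *advantage* $\Delta$ measures how selecting $X$ now, instead of $Y$, changes the total excess of choices of $X$. Note that $V(-w)=-V(w)$ and $\Delta(-w)=\Delta(w)$.

Formula (1) below is the classical policy comparison identity of Markov decision theory, see Howard (1960).

**Lemma 1.** *Let $p$ be symmetric and mixing. Then $\Delta$ is bounded. For any rule $p'$ with a stationary law $\pi'$,*
$$\mathbb E_{\pi'}[\sigma]=\mathbb E_{\pi'}[(p'-p)\Delta].\tag{1}$$
*If $p$ is kept fixed and $\nu$ is perturbed slightly in total variation, then $p$ stays mixing and $\Delta$ changes continuously in the uniform norm.*

*Proof.* Comparing the chains started at $w$ and $-w$ gives $|\mathbb E_w[\sigma_t]|\le\theta^{\lfloor t/n\rfloor}$. A small perturbation of $\nu$ changes $\theta$ and each term of the series by a uniformly small amount. This proves boundedness and continuity.

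Stationarity gives $\mathbb E_{\pi'}[p'Q_++(1-p')Q_-]=\mathbb E_{\pi'}[\sigma+V]$. Subtracting the expectation of $pQ_++(1-p)Q_-=V$ gives (1). ∎

When $p'$ is the subject's rule, the left side of (1) is $\bar P(X)-\bar P(Y)$. Under a stationary law the labels in the window are independent with law $\nu$. Hence every stationary law has density at most $1$ with respect to $(\text{counting measure}\times\nu)^k$. "Almost every window" refers to this measure.

## 3. Dominance and the memory span

**Theorem 1.** *Suppose the menu consists of two simple lotteries $X$ and $Y$.*

*(a) Let $k\le2$ and let $\Phi$ be any positive non-decreasing scale. If $X$ dominates $Y$ and $U^0_X\ge U^0_Y$, then $\bar P(X)\ge\bar P(Y)$.*

*(b) For every $k\ge3$ there are $X,Y$ such that $X$ dominates $Y$ and, in the standard specification, $\bar P(X)<\bar P(Y)$. The same holds for the logit scale with equal priors.*

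### 3.1. One and two periods

*Proof of Theorem 1(a).* Use quantiles as labels, so that $X(u)\ge Y(u)$. Let $p'$ be the subject's rule, and let $p$ be the rule for two copies of $Y$, both with prior $U_Y^0$. Then $p$ is symmetric and mixing, and $p'\ge p$. By (1) it suffices to show that $\Delta\ge0$.

For $k=1$, $\Delta$ is a constant. It satisfies $\Delta=2+(2\bar p-1)\Delta$, where $\bar p=\int p(+,u)\,d\nu<1$. Thus $\Delta=1/(1-\bar p)>0$.

For $k=2$, $\Delta=\Delta(u)$ depends only on the last label. Let $S(u),T(u)$ be the values of $Q_+,Q_-$ when the last trial is $(+,u)$. Put
$$s(u,v)=p((+,u),(+,v)),\qquad a(u,v)=p((-,u),(+,v)),$$
and let a bar denote the average over $u$. By symmetry,
$$S(u)=1+\mathbb E_v[T(v)+s(u,v)\Delta(v)],\qquad T(u)=-1-\mathbb E_v[T(v)+a(u,v)\Delta(v)].$$
The second equation gives $2\bar T=-1-\mathbb E_v[\bar a(v)\Delta(v)]$. Therefore
$$\Delta(u)=1+\mathbb E_v\big[(s(u,v)+a(u,v)-\bar a(v))\Delta(v)\big].$$
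Averaging over $u$, we find
$$\mathbb E_v[(1-\bar s(v))\Delta(v)]=1.\tag{2}$$
Substituting (2) for the constant $1$ gives $\Delta(u)=\mathbb E_v[H(u,v)\Delta(v)]$, where
$$H(u,v)=\mathbb E_{u'}\big[1+(s(u,v)-s(u',v))+(a(u,v)-a(u',v))\big].$$

As functions of $Y(u)$, $s$ is non-decreasing and $a$ is non-increasing. So one of the two differences is non-negative, and the other exceeds $-1$. Hence $H>0$. Also $\mathbb E_uH(u,v)=1$.

The two sides of $|\Delta(u)|\le\mathbb E_v[H(u,v)|\Delta(v)|]$ therefore have the same mean, and equality holds for almost every $u$. This forces $\Delta$ to have one sign almost everywhere. By (2) the sign is positive, and then $\Delta(u)=\mathbb E_v[H(u,v)\Delta(v)]>0$ for all $u$. ∎

### 3.2. Three or more periods

We improve one rare outcome of $Y$ so slightly that the improvement only breaks certain ties. Whichever lottery wins such a tie loses the next trial. The improvement therefore changes only the order of two choices, and it puts the better lottery first. That trial is then the first to be forgotten, which turns out to be a disadvantage.

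**The lotteries.** Fix $k\ge3$. Choose numbers $a,b,b'$, linearly independent over $\mathbb Q$, such that they and
$$\zeta=(k-2)\frac{b+b'}2-(k-3)a$$
all lie within $\gamma=1/(2k)$ of $1$. Note that
$$\frac{k-2}{k-1}(1+\gamma)<1-\gamma.\tag{3}$$

There are three kinds of labels:

- *Special labels* $A,B,B',Z$, with probabilities $\delta,\delta,\delta,\delta^2$.
- *Large labels*, uniform on $\{3\le|u|\le4\}$, with total probability $\varepsilon$.
- *Ordinary labels* $u\in[-1,1]$, which carry the remaining probability and have conditional law $\nu_0$. Under $\nu_0$, $|u|$ is uniform on $[0,1]$. For $k=3$, $u$ is positive. For $k\ge4$, its sign is independent of $|u|$ and has mean $1/3$.

Let $M$ be large. Put $C=M^5$ if $k=3$ and $C=0$ if $k\ge4$. For ordinary and large labels set
$$Y(u)=\operatorname{sgn}(u)\lfloor M^{|u|}\rfloor-C .$$
At $A,B,B',Z$ let $Y+C$ equal $aM^2,bM^2,b'M^2,\zeta M^2$, respectively. Let $X=Y$, except that $X(Z)=Y(Z)+1$. Both lotteries are simple, $X$ dominates $Y$, and $\mathbb E[X]-\mathbb E[Y]=\delta^2$.

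**The limiting rule.** Let $D_M(w)$ be the average of $Y(u)$ over the $+$ trials of $w$, minus its average over the $-$ trials. Empty averages are $0$. The subject's rule $p_M$ has log-odds
$$D_M(w)+\delta^2+(\text{the fraction of the }+\text{ trials of }w\text{ with label }Z).\tag{4}$$
With equal priors the term $\delta^2$ is absent, and nothing below changes.

In almost every window, the ordinary and large labels have distinct non-zero absolute values. In such a window $D_M$ is, up to $O(1)$, a combination of distinct positive powers of $M$. So either $D_M\to\pm\infty$, or all labels are special and $D_M=0$ for every $M$. We call the latter windows *ties*.

Define $p=1$ or $p=0$ on the windows just described according as $D_M\to+\infty$ or $-\infty$, and $p=1/2$ on all other windows. This rule is symmetric and does not depend on $\varepsilon,\delta$. Outside the ties, $p_M\to p$ almost everywhere.

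On a window of ordinary labels, let $(\sigma_*,u_*)$ be the trial with the largest $|u|$. The rule $p$ acts as follows.

- If $k\ge4$, the next sign is $\sigma_*\operatorname{sgn}(u_*)$.
- If $k=3$, the next sign is $\sigma_*$, except that three equal signs are always followed by the opposite one.

Let $W(\sigma_1,\dots,\sigma_k)$ be the function $V$ of the pair $(p,\nu_0)$, averaged over independent $\nu_0$-labels in the window. The next lemma is proved in the appendix.

**Lemma 2.** *Let the rule be $p$ and let new labels have law $\nu_0$.*

*(i) For some $n$, the $n$-step laws from all windows are bounded below by one non-zero measure. It is carried by windows with ordinary labels, all signs $+$, and $p=0$. In particular $p$ is mixing.*

*(ii) $W(+,-,\omega)<W(-,+,\omega)$ for every $\omega\in\{+,-\}^{k-2}$.*

Call a window *critical* if one alternative holds $Z$ and $k-3$ copies of $A$, while the other holds $B$ and $B'$, in any order.

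**Lemma 3.** *The ties with exactly one label $Z$ are the critical windows. For the pair $(p,\nu_0)$ we have $\Delta<0$ at every critical window.*

*Proof.* Critical windows are ties by the definition of $\zeta$. Conversely, suppose a window has exactly one $Z$ and the coefficient of $M^2$ in $D_M$ vanishes. Comparing coefficients of $b$ and $b'$, the rival of the holder of $Z$ must hold $B$ and $B'$. Comparing coefficients of $a$, the holder of $Z$ must hold at least $k-3$ copies of $A$. These labels fill the window, so it is critical.

Now start at a critical window, prescribe the first sign, and draw ordinary labels. We claim that the second sign is opposite to the first. The alternative just selected holds one ordinary label and at most $k-2$ special ones. If its rival is still in the window, the rival holds only special labels and is selected, by (3). The rival can be absent only when $k=3$, and then three equal signs force a switch.

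At steps $3,\dots,k$ the window contains both alternatives and between $1$ and $k-2$ of the original special labels. The coefficient of $M^2$ in $D_M$ is non-zero. If $Z$ is present this follows from the first paragraph, and otherwise from the independence of $a,b,b'$. So this coefficient decides the choice. It depends neither on the values of the new labels nor on the order of the first two signs.

Steps $3,\dots,k$ therefore give the same non-random word $\omega$ for either first sign. The first $k$ signs have the same sum in both cases, and
$$\Delta=W(+,-,\omega)-W(-,+,\omega)<0. \qquad ∎$$

*Proof of Theorem 1(b).* There are finitely many critical windows. By Lemmas 1–3 we can fix $\varepsilon>0$ so that, uniformly in small $\delta$, the advantage $\Delta$ of $(p,\nu)$ is bounded, and is below a negative constant on critical windows. The constants below do not depend on $\delta$ or $M$.

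Let $\pi_M$ be the stationary law of $p_M$. By (1),
$$\bar P(X)-\bar P(Y)=\mathbb E_{\pi_M}[(p_M-p)\Delta].$$
We split the expectation into four parts.

- Windows that are not ties contribute $o(1)$ as $M\to\infty$, by the density bound and dominated convergence.
- Ties without $Z$ have mass $O(\delta^k)$, and on them $|p_M-p|\le\delta^2$. They contribute $O(\delta^{k+2})$.
- Ties with at least two labels $Z$ have mass $O(\delta^{k+2})$.
- On critical windows $p_M\ge p$ by (4). When $X$ holds $Z$, the difference exceeds a positive constant.

It remains to bound from below the mass of the critical windows in which $X$ holds $Z$. Over any fixed number of steps that avoid ties, the stationary chain follows $p$, up to an event of probability $o(1)$. Drawing $k+n$ ordinary labels shows that the windows of Lemma 2(i) have mass at least $c-o(1)$, with $c>0$. At such a window $Y$ is selected next.

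If $k=3$, let the next labels be a large positive one, then $B,B',Z$. The first three go to $Y$, and the forced switch gives $Z$ to $X$.

If $k\ge4$, let the next labels be
$$u'\in(3.5,4),\quad u''\in(-3.5,-3),\quad k-3\text{ ordinary labels},\quad B,\ B',\ Z,\quad k-3\text{ copies of }A.$$
While $u'$ is remembered, $Y$ is selected, so it receives all labels up to $B'$. Then $u''$ decides the choice, and $X$ receives $Z$. At the next $k-3$ trials $Y$ still holds an ordinary label, so $X$ is selected by (3).

In both cases the final window is critical and $X$ holds $Z$. The label sequence has probability at least a constant times $\delta^{k+1}$. Hence, for some $c'>0$,
$$\limsup_{M\to\infty}\big(\bar P(X)-\bar P(Y)\big)\le-c'\delta^{k+1}+O(\delta^{k+2}).$$
Take $\delta$ small and then $M$ large. ∎

### 3.3. A third alternative

On general menus the threshold drops by one.

**Proposition 1.** *Let $X$ dominate $Y$ and $U_X^0\ge U_Y^0$. If $k=1$, then $\bar P(X)\ge\bar P(Y)$ in every finite menu containing both. If $k=2$, this can fail in a menu of three, with the logit scale, $U_X^0=U_Y^0$, and a larger prior for the third alternative.*

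*Proof.* Let $k=1$, $v_i=\Phi(U_i^0)$ and $v=\sum_iv_i$, and let $R_i$ be the payoff of $i$. The stationary formula in the appendix of Perepelitsa (2019b) says that $1/\bar P(i)$ is proportional to
$$\mathbb E\Big[\frac1{v_i(v-v_i)+v_i\Phi(U_i^0+R_i)}\Big].$$
Since $v_X(v-v_X)-v_Y(v-v_Y)=(v_X-v_Y)(v-v_X-v_Y)\ge0$, the first claim follows.

Let $k=2$. Let $X$ pay $2M$ or $5M$, and let $Y$ pay $2M$ or $3M$, with equal probabilities and with priors $0$. Let $L$ pay $-2M$ for sure and have prior $4M$. From the window $(L,L)$, excursions begin with $X$ and with $Y$ equally often.

In the limit $M\to\infty$ the subject selects the largest response and breaks ties evenly. The limiting chain reaches $(L,L)$ from every state, so the expected numbers of choices per excursion converge. In the limit, an excursion begun by one lottery never visits the other.

Count the expected choices of a lottery from a given choice of it, inclusive, to the end of the excursion. Denote this by $e$, $e_-$ or $e_+$ according as the preceding trial was $L$, the lottery's low payoff, or its high payoff. For both lotteries,
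$$e=1+\tfrac12e_++\tfrac14e_-+\tfrac18e,\qquad e_-=1+\tfrac34e.$$
For $Y$ we have $e_+=e_-$, which gives $e=28/5$. For $X$ we have $e_+=1+\frac12e_++\frac14e$, which gives $e=36/7$. Thus $\bar P(Y)/\bar P(X)\to49/45$. ∎

## 4. Long memory and a preference for less money

We now compare a lottery with the same lottery plus a sure bonus.

**Theorem 2.** *Fix $\beta,h,r>0$. For every sufficiently large $k$ there is a lottery $Y$ with two outcomes, both positive, such that in the standard specification on the menu $\{Y+h,Y\}$,*
$$\bar P(Y+h)\le k^{-r}.$$

The lottery depends on $k$. So the theorem does not contradict a long-memory limit for fixed lotteries, but it shows that such a limit cannot be uniform.

The mechanism differs from that of section 3.2. When all payoffs are large gains, a lottery selected $k$ times in a row is kept for a very long time. Such a run is started by a few rare prizes. The worse lottery is sampled less, so its prizes are diluted by fewer ordinary payoffs, and it has more time to collect the prizes it needs.

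Let $m\ge2$ be an integer, to be chosen independently of $k$. Put
$$J=\frac{k\log k}m,\qquad\delta=k^{-m-2}.$$
Let $Y$ pay $C+J$ (a *prize*) with probability $\delta$, and $C$ otherwise. Let $X=Y+h$. Write $N_X,N_Y$ for the numbers of trials of each lottery in the window, and $n_X,n_Y$ for the numbers of prizes. When both lotteries are remembered, the log-odds of $X$ are
$$2h+J\frac{n_X}{N_X}-J\frac{n_Y}{N_Y}.\tag{5}$$
The *auxiliary process* uses (5) at all windows, with $0/0=0$. It does not depend on $C$.

Put $\alpha=1/(1+e^{-2h})$ and fix numbers $1-\alpha<\rho_Y<\rho_X<\alpha$. Define
$$\lambda_i(\rho)=\max\Big\{1-\frac im,\ \min\Big(1,\frac{i-1}{m\rho}\Big)\Big\},\qquad\Lambda(\rho)=\sum_{i=1}^m\lambda_i(\rho).$$
A *run at $t$* of a lottery means that it is selected at all trials in $[t,t+k)$. The next lemma is proved in the appendix.

**Lemma 4.** *There are $c_1,c_2>0$, independent of $k$, such that for large $k$, in the auxiliary process and given any history before trial $t-2k$,*
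$$\mathbb P(\text{run of }X\text{ at }t)\le c_1\delta^mk^{\Lambda(\rho_X)+1/2},\qquad\mathbb P(\text{run of }Y\text{ at }t)\ge c_2\delta^mk^{\Lambda(\rho_Y)}.$$

*Proof of Theorem 2.* As $m\to\infty$, the Riemann sum $\Lambda(\rho)/m$ tends to $1-\rho^2/(2+2\rho)$, which is strictly decreasing in $\rho$. So we can fix $m\ge r$ with $\Lambda(\rho_Y)-\Lambda(\rho_X)\ge r+4$.

Let $\phi(w)$ be the probability, starting from $w$, of reaching an all-$X$ window before an all-$Y$ window. It equals $1$ on the former and $0$ on the latter. It is the same for the true and the auxiliary process.

Consider the two sign patterns in which the last sign differs from the other $k-1$. Give them independent prizes, and let $\eta$ be the larger of the two averages of $\phi$. We claim that $\eta=O(k^{-r-1})$.

Run the auxiliary process for $n=\lceil\delta^{-m}k^{1-\Lambda(\rho_Y)}\rceil$ blocks of $3k$ trials. If $X$ completes a run first, one of three events occurs.

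- There is no run of $Y$ in these blocks. By Lemma 4 this has probability at most $e^{-c_2k}$.
- There is a run of $X$ at some $t\le2k$. Without prizes the choices are independent, so this has probability at most $4k\delta+(2k+1)\alpha^{k-1}$.
- There is a run of $X$ at some $t\in(2k,3kn]$. By Lemma 4 this has probability $O(k^{5/2+\Lambda(\rho_X)-\Lambda(\rho_Y)})$.

This proves the claim.

Now fix $k$ and let $C\to\infty$. We use the usual reduction to rare transitions between absorbing classes, as in Fudenberg and Imhof (2006). In the limiting chain the only closed classes are the all-$X$ and the all-$Y$ windows. Along a subsequence the stationary laws therefore converge to a mixture on these classes, with weights $\mu$ and $1-\mu$ and with independent prizes.

The true chain leaves an all-$Y$ window with probability at most $e^{h-C}$. It leaves an all-$X$ window without prizes with probability $(1+o(1))e^{-2h-C}$. In stationarity the expected increment of $\phi$ is zero, and windows containing both lotteries contribute nothing to it. Multiplying this balance by $e^C$ and passing to the limit gives
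$$\mu e^{-2h}(1-k\delta-\eta)\le(1-\mu)e^h\eta .$$
So $\mu=O(k^{-r-1})$. Since $\bar P(X)\to\mu$ along the subsequence, the theorem follows for large $k$ by taking $C$ large. ∎

We have not determined the exact rate at which the worst case decays with $k$.

## 5. Appendix

### 5.1. Proof of Lemma 2 for $k\ge4$

(i) Let the absolute values of $2k$ new labels fall in the successive intervals of an equal partition of $[0,1]$. From the $k$-th of them on, the newest trial decides the next choice. Require the $k$-th label to have the sign that makes the next choice $+$, the following $k-1$ labels to be positive, and the last to be negative. This has probability bounded below. It ends in a window with all signs $+$, with $p=0$, and with a fixed law of labels.

(ii) Number the initial trials $1,\dots,k$. For $t>k$, let the *parent* of $t$ be the trial in $[t-k,t)$ with the largest $|u|$. Following parents from $t$, we reach an initial trial, the *root* of $t$, after $d(t)\ge(t-k)/k$ steps. The signs of the labels are independent of their absolute values and have mean $1/3$. Hence
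$$W(\sigma_1,\dots,\sigma_k)=\sum_iw_i\sigma_i,\qquad w_i=\sum_{t>k}\mathbb E\big[3^{-d(t)};\ \operatorname{root}(t)=i\big].$$
It suffices to prove that $w_1<w_2$.

Suppose $t$ has root $1$. Then its line passes through $k+1$, whose parent is $1$. Exchange $|u_1|$ and $|u_2|$. The parent of $k+1$ becomes $2$. The parent of $k+2$ stays the same or becomes $2$, and no other parent changes. So $t$ now has root $2$, and $d(t)$ has not increased. The exchange preserves the measure, so each term of $w_2$ is at least the corresponding term of $w_1$.

For $t=k+2$ the inequality is strict. Consider the event that $|u_2|$ is the largest and $|u_3|$ the second largest of $|u_1|,\dots,|u_{k+1}|$. On it $k+2$ has root $2$, while on its preimage under the exchange $k+2$ has root $3$. ∎

### 5.2. Proof of Lemma 2 for $k=3$

(i) Any prescribed ordering of a bounded number of new labels can be enforced, with probability bounded below, by placing them in disjoint intervals. Call a new label a *record* if it exceeds all earlier new labels. A *checkpoint* is a window of three new labels with equal signs, ending in a record. Successive records lead to a checkpoint within five steps.

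From a checkpoint with sign $+$ we have the following moves, and symmetrically from sign $-$.

| New labels | Signs produced |
|---|---|
| three records | $-\,-\,-$ |
| one non-record, then three records | $-\,+\,+\,+$ |
| three decreasing non-records, then three records | $-\,+\,+\,-\,-\,-$ |

Each move ends at a checkpoint. So there are loops of lengths $4$ and $9$ between checkpoints with sign $+$. These lengths are coprime, so such a checkpoint can be reached at one common time from every window, using labels below $1/2$. Six more records in fixed intervals above $1/2$ give the required common measure.

(ii) The functions $Q_\pm$ depend on the last two trials. Let their labels be $x,y$, and let the last sign be $+$. Write $S_j,T_j$ for $Q_+,Q_-$, with $j=0$ if the two signs agree and $j=1$ if they differ. Put $\Delta_j=S_j-T_j$. For $x\ne y$, the rule and the oddness of $V$ give
$$\begin{aligned}
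S_0(x,y)&=1+\int_0^1T_0(y,z)\,dz,\\
T_0(x,y)&=-1-\int_0^1S_1(y,z)\,dz+\int_0^{\max(x,y)}\Delta_1(y,z)\,dz,\\
S_1(x,y)&=1+\int_0^1S_0(y,z)\,dz-\mathbf 1_{x>y}\int_0^x\Delta_0(y,z)\,dz,\\
T_1(x,y)&=-1-\int_0^1S_1(y,z)\,dz+\mathbf 1_{x<y}\int_0^y\Delta_1(y,z)\,dz.
\end{aligned}$$

If $j=0$ and $y=1$, the next three signs are $(+,-,+)$ when the first is $+$, and $(-,+,+)$ when it is $-$. Since $W$ is odd,
$$\Delta_0(x,1)=W(+,-,+)-W(-,+,+)=W(+,-,-)-W(-,+,-).$$
We must show that this number is negative.

*Reduction to a differential equation.* As $S_0$ does not depend on its first argument, $\kappa=1+\int_0^1S_0(y,z)\,dz$ is a constant. Put $K=1+2\kappa$ and $G(y)=\iint_{[0,y]^2}\Delta_0$. Then $\int_0^1S_1(y,z)\,dz=\kappa-G(y)$.

For $x>y$ we get $\Delta_1(x,y)=K-G(y)-\int_0^x\Delta_0(y,z)\,dz$, and hence
$$\int_0^y\Delta_1(y,z)\,dz=Ky-\int_0^yG-G(y).$$
For $x<y$ it follows that
$$\Delta_1(x,y)=f(y):=K(1-y)+\int_0^yG .$$
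The equations for $T_0$ and $S_0$ now read
$$T_0(x,y)=\kappa-f(y)+\mathbf 1_{x>y}\int_y^xf,\qquad S_0(x,y)=1+\kappa-\int_0^1f+\int_0^yzf(z)\,dz .$$
Therefore
$$\Delta_0(x,y)=g(y)-\mathbf 1_{x>y}\int_y^xf,\qquad g(y):=1-\int_0^1f+f(y)+\int_0^yzf(z)\,dz .$$
The number we need is $g(1)$.

Introduce the linear functionals
$$\ell_1(f)=\tfrac12\int_0^1(1-z+z^2)f\,dz,\qquad\ell_2(f)=\tfrac12\int_0^1(1+z-z^2)f\,dz,$$
$$\ell_3(f)=f(1)-\tfrac12\int_0^1(1-z-z^2)f\,dz .$$
Inserting $S_0$ into the definition of $\kappa$ gives the first identity below. Using it in the definition of $g$ gives the other two:
$$\ell_1(f)=1,\qquad g(0)=K-\ell_2(f),\qquad g(1)=\ell_3(f).\tag{6}$$

Next, $f''=G'=yg+\int_0^yg-\int_0^yzf\,dz$. Thus
$$f'''=2g+yg'-yf,\qquad g'=f'+yf .$$
This linear system has polynomial coefficients and no singular points, so $f=\sum a_ny^n$ is entire. Its coefficients satisfy $a_0=K$, $a_1=-K$, $a_2=0$, $a_3=g(0)/3$ and, with $a_{-1}=0$,
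$$(n+1)(n+3)a_{n+3}=a_n-\frac{a_{n-1}}{n+2}+\frac{a_{n-2}}n,\qquad n\ge1.$$

*The sign of $g(1)$.* The recurrence gives $f=Kf_1+g(0)f_2$, where
$$f_1=1-y-\frac{y^4}6+\frac{y^5}{20}-\frac{y^6}{72}-\frac{y^7}{210}+\frac{31y^8}{20160}-\frac{23y^9}{30240}+\cdots,$$
$$f_2=\frac{y^3}3+\frac{y^6}{72}-\frac{y^7}{630}+\frac{y^8}{720}+\frac{y^9}{4536}+\cdots.$$
For $n\ge7$ we have $80|a_{n+3}|\le|a_n|+|a_{n-1}|/9+|a_{n-2}|/7$. Summing over $n\ge7$ shows that $\sum_{n\ge10}|a_n|<3\cdot10^{-4}$ for each of the two series. The displayed terms then give the following values, each with error below $10^{-3}$.

| | $\ell_1$ | $\ell_2$ | $\ell_3$ |
|---|---|---|---|
| $f_1$ | $0.196$ | $0.276$ | $-0.267$ |
| $f_2$ | $0.037$ | $0.048$ | $0.367$ |

The second identity in (6) gives $g(0)=\tau K$, with
$$\tau=\frac{1-\ell_2(f_1)}{1+\ell_2(f_2)}\in(0,\,0.7).$$
The first identity then gives $K>0$. The third gives
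$$g(1)\le K(-0.266+0.7\cdot0.368)<0. \qquad ∎$$

### 5.3. Proof of Lemma 4

Both lotteries pay a prize with probability $\delta$. So the prize times can be drawn in advance, and we condition on them.

*Upper bound.* More than $m$ prizes occur in $[t-2k,t+k)$ with probability at most $(3k\delta)^{m+1}=O(\delta^m)$. Assume there are at most $m$.

Put $\gamma=1/(2m)$. Suppose the log-odds of $X$ are at most $\lambda\log k+O(1)$ on at least $k^{\lambda+\gamma}$ trials of a run, with $\lambda\ge0$. Then the run has probability at most $\exp(-ck^\gamma)$. This is $o(\delta^m)$, so such cases can be discarded.

Let $L_i=\lceil k^{1-i/m+\gamma}\rceil$ for $1\le i\le m$. Suppose $[t-L_i,t+k)$ contains at most $m-i$ prizes. On the last $L_i$ trials of the run we have $N_X\ge k-L_i$, so (5) is at most $(1-i/m)\log k+O(1)$. We discard these cases. What remains has exactly $m$ prizes, at times $T_1<\dots<T_m$ with $T_i\ge t-L_i$.

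The choices in $[t-k,t-L_1)$ are then made from windows without prizes. They are independent, and each is $X$ with probability $\alpha$. Apart from an exponentially small probability, $N_X\ge\rho_Xk$ at time $t$, and $N_X$ does not decrease during the run.

On the trials in $[t,T_i]$ the log-odds are thus at most $2h+\frac{i-1}{m\rho_X}\log k$. We may therefore assume that $T_i\le t+k^{(i-1)/(m\rho_X)+\gamma}$. Also $T_i<t+k$.

Each $T_i$ now has $O(k^{\lambda_i(\rho_X)+\gamma})$ possible values, and each set of prize times has probability at most $\delta^m$. Since $m\gamma=1/2$, the bound follows.

*Lower bound.* Write $\lambda_i=\lambda_i(\rho_Y)>0$. Fix $\varepsilon>0$ with $1-\alpha+3\varepsilon<\rho_Y$. Call $i$ *early* if $\lambda_i=1-i/m$, and *late* otherwise.

Require the prize times in $[t-2k,t+k)$ to be exactly $m$ distinct times, not necessarily in increasing order, with
$$T_i\in[t-\varepsilon k^{\lambda_i},t)\ \text{ for early }i,\qquad T_i\in[t,t+\varepsilon k^{\lambda_i})\ \text{ for late }i.$$
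There are at least $ck^{\Lambda(\rho_Y)}$ such sets, and each has probability at least $\delta^m/2$. Fix one of them. It suffices to bound the conditional probability of a run of $Y$ below by a constant.

With probability at least $(1-\alpha)^m/2$, the lottery $Y$ is selected at most $(1-\alpha+\varepsilon)k$ times in $[t-k,t-\varepsilon k)$ and receives every early prize. On this event $N_Y\le\rho_Yk$ at all trials in $[t,t+\varepsilon k]$.

Suppose the run has lasted from $t$ until just before trial $s$. We bound the odds $e^{2h}\exp(-Jn_Y/N_Y)$ of $X$ at $s$.

- If all $m$ prizes are in the window, the odds are at most $e^{2h}/k$.
- If some prize has not yet come, let $i$ be the least such index. It is late, $s<t+\varepsilon k^{\lambda_i}$, and $n_Y\ge i-1$. Since $N_Y\le\rho_Yk$, the odds are at most $e^{2h}k^{-\lambda_i}$.
- If some prize has been forgotten, let $i$ be the greatest such index. It is early, $s>t+k-\varepsilon k^{\lambda_i}$, and $n_Y\ge m-i$. Since $N_Y\le k$, the odds are again at most $e^{2h}k^{-\lambda_i}$.

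Each index $i$ accounts for at most $k^{\lambda_i}$ trials, so these bounds sum to at most $(m+1)e^{2h}$. The run is therefore completed with probability at least $\exp(-(m+1)e^{2h})$. ∎

## References

Börgers, T., Morales, A. J., Sarin, R. (2004). Expedient and monotone learning rules. *Econometrica* 72, 383–405.

Denrell, J. (2007). Adaptive learning and risk taking. *Psychological Review* 114, 177–187.

Fudenberg, D., Imhof, L. A. (2006). Imitation processes with small mutations. *Journal of Economic Theory* 131, 251–262.

Fudenberg, D., Lanzani, G., Strack, P. (2026). Limited memory, learning, and stochastic choice. Working paper.

Haupt, A., Narayanan, A. (2022). Risk preferences of learning algorithms. arXiv:2205.04619.

Howard, R. A. (1960). *Dynamic Programming and Markov Processes*. MIT Press.

Kahneman, D., Tversky, A. (1979). Prospect theory: an analysis of decision under risk. *Econometrica* 47, 263–291.

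March, J. G. (1996). Learning to be risk averse. *Psychological Review* 103, 309–319.

Oyarzun, C., Sarin, R. (2013). Learning and risk aversion. *Journal of Economic Theory* 148, 196–225.

Perepelitsa, M. (2019a). RPS(1) preferences. arXiv:1901.04995.

Perepelitsa, M. (2019b). A model of discrete choice based on reinforcement learning under short-term memory. arXiv:1908.06133.

Quiggin, J. (1982). A theory of anticipated utility. *Journal of Economic Behavior and Organization* 3, 323–343.

Tversky, A., Kahneman, D. (1992). Advances in prospect theory: cumulative representation of uncertainty. *Journal of Risk and Uncertainty* 5, 297–323.

Xu, K., Yun, S.-Y. (2020). Reinforcement with fading memories. *Mathematics of Operations Research* 45; arXiv:1907.12227.
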